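# The Delta Test: An Elementary Proof of the Selection Theorem under a Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eirola, Lendasse, Corona and Verleysen stated that, for large samples, the expected Delta test is minimised by the smallest set of inputs that determines the regression function. This paper gives a short, self-contained proof for inputs with a continuous positive density on a bounded open set, assuming that the function is differentiable, is not locally constant, and is Lipschitz in the variables of a smallest such set. The proof consists of one change of variables and one count of isolated points, and uses no limit theory for nearest neighbours. The last two conditions are absent from the original statement, and two examples show that the theorem is false if either is dropped. Both hold for every non-constant function with bounded gradient on a convex domain.**

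## I. Introduction

A criterion for choosing the inputs of a regression model has to penalise both missing variables and superfluous ones. The Delta test, which averages the squared output differences between nearest neighbours, attempts this without any tuning parameter. Its use for variable selection was proposed, with a first theoretical justification, in [1]. The main theorem of [2] states that, for all sufficiently large samples, its expectation is minimised by the smallest subset of variables that explains the regression function.

The argument in [2] delegates its two main steps. Missing variables are handled by a consistency theorem for residual variance estimation [3]. Superfluous variables are handled by the exact order of the bias, taken from Penrose's laws of large numbers for stabilising functionals [4], which rest on couplings with Poisson processes. We are not aware of a later proof.

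This paper removes both dependencies. Comparing subsets requires only one-sided bounds, and these can be crude. If the smallest explaining subset has $k$ variables and there are $M$ data points, it is enough to separate its bias from the others at the scale $M^{-2/(k+1)}$. All the lower bounds then follow from Fatou's lemma applied to a single identity, and the upper bound follows from counting cells that contain exactly one point.

The statement itself needs a correction. **With only the assumptions printed in [2], the theorem is false**, even for a uniform density on a connected domain and an infinitely differentiable function. We prove its full conclusion, with strict inequality, under two additional conditions: the gradient is not identically zero, and the function is Lipschitz in the variables of a smallest explaining subset. The second condition is already implicit in the appeal to [4], where the regression function is taken to be twice continuously differentiable on the whole space. Nothing is added to the assumptions on the domain, the density or the noise.

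The ingredients have precedents. Bounding nearest-neighbour distances by a partition into cubes is a standard device [5, Lemma 6.4], and other finite-sample bounds are given in [6]. Rescaling around a Lebesgue point of the density and passing to the limit is familiar from [4], [7]. The decomposition into noise and bias, and the insight that the bias is what rejects superfluous variables, are taken from [2]. What is offered here is the reduction to two elementary estimates, together with the counterexamples.

Section II fixes the model. Section III contains the proof and the counterexamples, and Section IV discusses how to verify the conditions.

## II. Problem Definition: Variable Selection

### A. The Delta Test

The model is that of [2]. The inputs $X_1,\dots,X_M$ are i.i.d. with a density $p$ that is continuous and positive on a bounded open set $C\subset\mathbb R^d$ and zero elsewhere. The outputs are $Y_i=f(X_i)+\varepsilon_i$, where $f:C\to\mathbb R$ is differentiable. The noise terms are independent of each other and of the inputs, and have mean $0$ and variance $\sigma^2<\infty$.

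Let $I=\{1,\dots,d\}$. For $S\subseteq I$, write $x_S$ for the coordinates of $x$ in $S$, and $\|x\|_S$ for the Euclidean norm of $x_S$. Let $N_S(i)$ be the index $j\ne i$ minimising $\|X_i-X_j\|_S$, with ties broken at random. Ties have probability zero unless $S$ is empty. The Delta test is

$$\delta(S)=\frac1{2M}\sum_{i=1}^M\big(Y_i-Y_{N_S(i)}\big)^2 .$$

Averaging over the noise and using the symmetry of the sample gives

$$\mathrm E[\delta(S)]=\sigma^2+\tfrac12\,b_M(S),\qquad b_M(S):=\mathrm E\big[\big(f(X_1)-f(X_{N_S(1)})\big)^2\big]. \tag{1}$$

Subsets can therefore be compared through $b_M$, which takes values in $[0,\infty]$.

### B. Explaining Subsets

A subset $S$ *explains* $f$ if $f(x)=f(y)$ whenever $x,y\in C$ and $x_S=y_S$. This says that $f$ agrees on $C$ with a version of the conditional mean of the output given the variables in $S$, which is the definition in [2]. The full set $I$ always explains $f$. An explaining subset is *smallest* if it has the least cardinality among explaining subsets.

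The two additional conditions are:

**(A1)** The gradient $\nabla f$ is not identically zero on $C$.

**(A2)** For some smallest explaining subset $S$ and some $L<\infty$,

$$|f(x)-f(y)|\le L\,\|x-y\|_S\qquad\text{for all }x,y\in C. \tag{2}$$

On a connected domain, (A1) excludes only constant functions, for which every subset has $\mathrm E[\delta]=\sigma^2$.

## III. Theoretical Considerations

Besides the basic convergence theorems and Jensen's inequality, two textbook facts are used [8, Theorems 7.7 and 7.21].

- *Lebesgue differentiation:* the averages of an integrable function $q$ over balls centred at $u$ tend to $q(u)$ as the radius tends to $0$, for almost every $u$.
- An everywhere differentiable function on a compact interval whose derivative is integrable is the integral of that derivative. In particular, it is constant if the derivative vanishes almost everywhere.

### A. Analysis of the Delta Test

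The first lemma bounds the bias from below for every subset, and the second bounds it from above for a Lipschitz subset.

*Lemma 1:* Assume (A1), and let $T\subseteq I$ have $m$ elements.

(a) If $T$ does not explain $f$, then $\liminf_{M\to\infty} b_M(T)>0$.

(b) If $T$ explains $f$, then $\liminf_{M\to\infty} M^{2/m}\,b_M(T)>0$.

*Proof:* By (A1), $f$ is not constant. So the empty set does not explain $f$, and $b_M(\emptyset)=\mathrm E[(f(X_1)-f(X_2))^2]$ is a positive constant. Now let $m\ge1$.

Let $q$ be the marginal density of the variables in $T$, and let $\mu(u,t)$ be its integral over the ball in $\mathbb R^m$ with centre $u$ and radius $t$. Each of the other $M-1$ points is the neighbour of $X_1$ exactly when the remaining $M-2$ lie farther away. Hence

$$b_M(T)=(M-1)\iint\big(f(x)-f(y)\big)^2\big(1-\mu(x_T,\|x-y\|_T)\big)^{M-2}p(x)\,p(y)\,dx\,dy,$$

where $f$ is set to zero outside $C$.

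Put $r=(M-1)^{-1/m}$. List the coordinates in $T$ first, and substitute $x=(u,v)$ and $y=(u+rz,w)$, where $v$ and $w$ are absent if $T=I$. The Jacobian $r^m$ cancels the factor $M-1$, leaving

$$b_M(T)=\int\big(f(u+rz,w)-f(u,v)\big)^2\,W_M\;du\,dv\,dw\,dz, \tag{3}$$

$$W_M=p(u,v)\,p(u+rz,w)\,\big(1-\mu(u,r|z|)\big)^{M-2}.$$

Let $\Omega$ be the open set of all $(u,v,w,z)$ such that $(u,v)$ and $(u,w)$ lie in $C$, and let $\omega$ be the volume of the unit ball in $\mathbb R^m$. Lebesgue differentiation gives $(M-1)\,\mu(u,r|z|)\to\omega\,q(u)|z|^m<\infty$ for almost every $u$. Therefore, almost everywhere on $\Omega$,

$$W_M\to W:=p(u,v)\,p(u,w)\,e^{-\omega q(u)|z|^m}>0 .$$

(a) Fatou's lemma applied to (3) yields

$$\liminf_{M\to\infty} b_M(T)\ge\int_\Omega\big(f(u,w)-f(u,v)\big)^2\,W .$$

The squared factor is continuous. It is not identically zero on $\Omega$, because $T$ does not explain $f$. So the integral is positive.

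(b) Here $f(u,v)=f(u,w)$ on $\Omega$. Dividing (3) by $r^2$ produces a difference quotient, and Fatou's lemma yields

$$\liminf_{M\to\infty} r^{-2}\,b_M(T)\ge\int_\Omega\big(z\cdot\nabla_u f(u,w)\big)^2\,W .$$

This is positive provided that $\nabla_u f\ne0$ on a subset of $C$ of positive measure.

To check this, use (A1) to choose $j$ with $\partial_jf\not\equiv0$. Then $j\in T$, since $T$ explains $f$. Suppose that $\partial_jf$ vanished almost everywhere. In any box inside $C$, the function $f$ would be constant on almost every segment parallel to axis $j$, and hence on all of them by continuity. This contradicts $\partial_jf\not\equiv0$. ∎

*Lemma 2:* If a subset $S$ with $k\ge1$ elements satisfies (2), then $b_M(S)=o\big(M^{-2/(k+1)}\big)$.

*Proof:* Let $R=\|X_1-X_{N_S(1)}\|_S$, and enclose the projection of $C$ in a cube in $\mathbb R^k$ of diameter $D$. For $0<t\le D$, divide this cube into $\lceil D/t\rceil^k\le(2D/t)^k$ cells of diameter at most $t$, and denote their probabilities by $\pi_j$. If $R>t$, the projection of $X_1$ is alone in its cell. Thus

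$$M\,\mathrm P(R>t)\le\sum_j M\pi_j(1-\pi_j)^{M-1}.$$

Each term is the probability that a given cell contains exactly one point, so it is at most $1$. Each term also tends to $0$ as $M\to\infty$. Consequently $t^kM\,\mathrm P(R>t)$ is bounded by $(2D)^k$ and tends to $0$ for every fixed $t$. By bounded convergence,

$$M\,\mathrm E\big[R^{k+1}\big]=(k+1)\int_0^D t^kM\,\mathrm P(R>t)\,dt\to0 .$$

Since $k+1\ge2$, condition (2) and Jensen's inequality give

$$b_M(S)\le L^2\,\mathrm E[R^2]\le L^2\big(\mathrm E[R^{k+1}]\big)^{2/(k+1)}=o\big(M^{-2/(k+1)}\big). \qquad ∎$$

*Theorem 1:* In the model of Section II, assume (A1) and (A2), and let $S$ be as in (A2). There is an $M_0$ such that, for all $M\ge M_0$,

$$\mathrm E[\delta(S)]<\mathrm E[\delta(T)]$$

for every $T\subseteq I$ that is not a smallest explaining subset. Hence every minimiser of the expected Delta test is a smallest explaining subset. If there is only one such subset, it is the unique minimiser.

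*Proof:* Let $k=\#S$, which is at least $1$ by (A1). Each such $T$ either fails to explain $f$, or explains $f$ and has at least $k+1$ elements. In both cases Lemma 1 gives $\liminf M^{2/(k+1)}b_M(T)>0$. By Lemma 2, $M^{2/(k+1)}b_M(S)\to0$. There are finitely many subsets, so the claim follows from (1). ∎

### B. On the two additional conditions

Both examples below satisfy all the assumptions of [2], and each violates just one of (A1) and (A2). In both, the smallest explaining subset is unique, and the full set has a strictly smaller expected Delta test for all large $M$.

*Example 1 (without (A2)):* Let $p$ be uniform on the union $C$ of the three boxes

$$(-1,0)\times(-1,1)\times(-1,2),\qquad(-1,2)\times(0,1)\times(1,2),\qquad(-1,2)\times(-1,0)\times(-1,0).$$

This is a connected open set of volume $10$. Take an infinitely differentiable $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let

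$$f(x)=x^{(2)}+\varphi(x^{(1)})\,\varphi(x^{(3)}).$$

On $C$ this equals $x^{(2)}+\varphi(x^{(1)})\,\mathbf 1\{x^{(2)}>0\}$, so $S=\{1,2\}$ explains $f$. Neither $\partial_1f$ nor $\partial_2f$ vanishes identically on $C$, so every explaining subset contains $S$.

The function $f$ is Lipschitz on $\mathbb R^3$. Lemma 2, applied to the full set, gives $b_M(I)=o(M^{-1/2})$.

For $S$, let $M>5$ and $r=M^{-1/2}$. For each $j\ge2$, consider the event that all of the following hold:

- $1<X_1^{(1)}<3/2$ and $-r<X_1^{(2)}<0$;
- $0<X_j^{(1)}-X_1^{(1)}<r$ and $0<X_j^{(2)}<r$;
- no third point lies within $S$-distance $\sqrt5\,r$ of $X_1$.

The marginal density of the first two variables is $1/10$ in the regions of the first two requirements, and at most $3/10$ everywhere. The event therefore has probability at least $(r/20)(r^2/10)(1-5/M)^{M-2}$. On this event $N_S(1)=j$ and $f(X_j)-f(X_1)>1$. These events are disjoint for different $j$, so

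$$b_M(S)\ge(M-1)\,\frac{r^3}{200}\,\Big(1-\frac5M\Big)^{M-2}\sim\frac{e^{-5}}{200}\,M^{-1/2}.$$

Hence $\mathrm E[\delta(I)]<\mathrm E[\delta(S)]$ for all large $M$. The step of [2] that fails here is the assertion that $b_M(S)$ has order $M^{-2/\#S}=M^{-1}$. The projection brings together two distant parts of $C$ on which $f$ takes different values.

*Example 2 (without (A1)):* Let $p$ be uniform on the three open unit squares with lower left corners $(0,0)$, $(3/2,9)$ and $(9,9)$. Let $f$ be $1$ on the second square and $0$ on the others. The only smallest explaining subset is $S=\{1\}$, and it satisfies (2) with $L=2$.

With both variables, the neighbour of $X_1$ lies in the same square unless $X_1$ is alone there. Thus $b_M(I)\le(2/3)^{M-1}$.

With $S$, suppose that $X_1^{(1)}\in(0.9,1)$, that $X_2^{(1)}\in(1.5,1.6)$, and that no other point has its first coordinate in $(0.2,1)$. Then the neighbour of $X_1$ lies in the second square. Thus $b_M(S)\ge(11/15)^{M-2}/900$, which exceeds $b_M(I)$ for all large $M$.

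## IV. Practical Considerations

The conditions are easy to verify on a convex domain such as a cube.

*Corollary 1:* In the model of Section II, let $C$ be convex and let $f$ be non-constant with bounded gradient. For all sufficiently large $M$, the unique minimiser of the expected Delta test is $S=\{j:\partial_jf\not\equiv0\}$.

*Proof:* Condition (A1) holds because $C$ is connected. The mean value theorem gives (2) with $L=\sup_C|\nabla f|$, so $S$ explains $f$. Every explaining subset contains $S$, so $S$ is the only smallest one, and Theorem 1 applies. ∎

On a general domain, (A2) holds whenever $f(x)=g(x_S)$ for a smallest explaining subset $S$ with $k$ elements and a function $g$ that is continuously differentiable on all of $\mathbb R^k$. This includes the smoothness class considered in [4].

Condition (A2) enters Theorem 1 only through the estimate $b_M(S)=o(M^{-2/(k+1)})$. Given (A1), the conclusion therefore holds whenever the stronger order $M^{-2/k}$ asserted in [2] is correct for $S$.

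It also holds if (2) is weakened to $|f(x)-f(y)|\le L\|x-y\|_S^\alpha$ with $k/(k+1)<\alpha\le1$. To see this, replace $R^{k+1}$ by $R^\beta$ in the proof of Lemma 2, where $\beta=\alpha(k+1)>k$. The integrand is then dominated by the integrable function $(2D)^kt^{\beta-k-1}$, and $\mathrm E[R^{2\alpha}]\le(\mathrm E[R^\beta])^{2/(k+1)}$.

## V. Conclusions and Discussion

If the regression function is not locally constant and is Lipschitz in the variables of a smallest explaining subset, the selection theorem of [2] follows from two elementary estimates. Neither the consistency of the Delta test nor the exact order of its bias is needed. Dropping either condition makes the theorem false, although the Lipschitz condition can be relaxed as described in Section IV.

Like the original statement, Theorem 1 concerns expectations. It does not say how often a single sample selects the right subset. That question requires comparing the differences in bias with the fluctuations of $\delta(S)-\delta(T)$, and is not addressed here.
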